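# Quantum speedups over randomized coordinate descent for positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized coordinate descent solves a symmetric positive definite system $Ax=b$ with $s$ nonzero entries per row in time $\widetilde O(s\tau)$, where $\tau=\mathrm{Tr}(A)\|A^{-1}\|$. Shao and Montanaro [arXiv:2103.10309] observed that this can match the cost of the known quantum linear solvers. We ask how many queries a quantum computer needs to prepare $|A^{-1}b\rangle$, given the same access to $A$ and measured by the same two parameters. For $10\le s\le\sqrt\tau$, we show that the answer is
$$\widetilde\Theta\big(\min\{s^{3/4}\tau^{1/2},\ s^{1/3}\tau^{2/3}\}\big).$$
The upper bound holds for every $s$, whereas the guarantees of previous quantum solvers are at least linear in $\tau$ in the worst case. Classical algorithms need $\widetilde\Omega(s\tau)$ queries even to sample from the solution. So the query speedup over coordinate descent is quadratic for polylogarithmic sparsity, and provably less than quadratic for polynomial sparsity up to $\sqrt\tau$.

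## 1 Introduction

The cost of a quantum linear solver has been measured by the condition number $\kappa=\|A\|\|A^{-1}\|$ ever since the work of Harrow, Hassidim and Lloyd [16]. In this parameter the problem is now well understood. For $s$-sparse matrices the query complexity is $\Theta(\kappa\sqrt s\log(1/\epsilon))$ [3, 4, 23]. Positive definiteness does not help: Orsucci and Dunjko [22] showed that $\Omega(\kappa)$ queries are still needed, and Dong and Fan [12] extended the full lower bound to positive definite matrices with $s\ge4$. If $A$ is stored in QRAM, the cost is $\widetilde O(\kappa_F)$, where $\kappa_F=\|A\|_F\|A^{-1}\|$ [6]. Instance-dependent improvements are also known [9].

For symmetric positive definite (SPD) matrices, classical randomized methods are governed by a different quantity, $\tau=\mathrm{Tr}(A)\|A^{-1}\|$. Randomized coordinate descent [20] repeatedly samples an index with probability proportional to its diagonal entry and reads that row. It converges after $\widetilde O(\tau)$ steps.

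In their study of quantum-inspired solvers, Shao and Montanaro [24] compared the two kinds of bounds. They pointed out that for a sparse density matrix with $\|A\|=\Theta(1)$, both coordinate descent and the quantum solvers cost $\widetilde O(\kappa)$, so there might be no quantum speedup at all. The optimal solvers found since then do not change this comparison. The lower bounds above do not settle it either, because they place no restriction on the trace.

This suggests measuring quantum algorithms on the terms of coordinate descent. What is the quantum complexity of an SPD linear system as a function of $s$ and $\tau$, when the diagonal can be sampled? To our knowledge, this question has not been studied.

### 1.1 Main results

We give a new quantum solver and two lower bounds. Together they determine the query complexity, up to logarithmic factors, for $10\le s\le\sqrt\tau$. Table 1 compares them with earlier work. We may always assume $s\le\tau$, since the dimension is at most $\tau$.

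| | Complexity | Reference | Assumptions |
|---|---|---|---|
| Classical algorithm | $\widetilde O(s\tau)$ time | [20], 2010 | |
| Classical lower bound | $\widetilde\Omega(\tau^2)$ | [5], 2026 | $s=\Theta(\tau)$ |
| | $\widetilde\Omega(s\tau)$ | Proposition 15 | $s\ge10$ |
| Quantum algorithm | $\widetilde O(\kappa_F)$ | [6], 2018 | QRAM |
| | $\widetilde O(\kappa\sqrt s)$ | [3, 4], 2026 | |
| | $\widetilde O(\min\{s^{3/4}\tau^{1/2},s^{1/3}\tau^{2/3}\})$ | Theorem 7 | |
| | $\widetilde O((s^2\tau)^{0.83})$ time | Theorem 9 | QRAM |
| Quantum lower bound | $\Omega(s^{3/4}\tau^{1/2})$ | Theorem 11 | $10\le s\le\tau^{2/5}$ |
| | $\Omega(s^{1/3}\tau^{2/3}/\log\tau)$ | Theorem 14 | $\tau^{2/5}\le s\le\tau^{1/2}$ |

*Table 1: Bounds for $s$-sparse SPD systems, in queries unless marked as time. Both $\kappa$ and $\kappa_F$ can be of order $\tau$. Coordinate descent and our algorithms sample from the diagonal, which [3, 4, 6] do not need.*

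- When $s=\widetilde O(1)$, the query complexity is $\widetilde\Theta(\sqrt\tau)$. The density matrices of [24] have $\tau=\Theta(\kappa)$, so they can be solved with $\widetilde O(\sqrt\kappa)$ queries, or in time $\widetilde O(\kappa^{0.83})$. Hence there is a polynomial quantum speedup in that setting.
- The two expressions in our bound cross at $s=\tau^{2/5}$. The lower bounds show that the complexity itself changes form at this point.
- The algorithm also helps for dense matrices. In dimension $n$ it uses $\widetilde O(n\bar\kappa^{2/3})$ queries, where $\bar\kappa=\tau/n$ is the average condition number. In comparison, $\kappa_F$ can be of order $n\bar\kappa$.
- For $s>\sqrt\tau$ our bounds do not meet. There the complexity lies between $\Omega(\tau^{5/6}/\log\tau)$ and $\widetilde O(s^{1/3}\tau^{2/3})$. In particular, no solver for general SPD matrices can use only $\widetilde O(\sqrt\tau)$ queries.

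### 1.2 Summary of the techniques

The algorithm begins as coordinate descent does, by reading rows sampled from the diagonal, but it stops after $\widetilde O(\tau/\lambda)$ rows. By positivity, these rows determine $A$ up to an error $\lambda$ in spectral norm. This is the Nyström approximation [1], a standard classical preconditioner [11, 13]. We then use the known part to precondition a quantum solver, as in [25], so that queries are spent only on the remainder.

The difficulty is that the remainder need not be sparse. We handle it in two ways: by replacing the approximation with a sparse matrix consistent with it, or by weighting the entries of the remainder by the diagonal. In both cases we finish with a weighted version of the enlarged linear system of Bravo-Prieto, Harrow and Kothari [4].

For the lower bounds, we must fit many hidden bits into a matrix of small trace. The first construction hides them in the top eigenvalue of an expander perturbed by random signs. The second hides them in a Gram matrix. There each entry depends on two hidden vectors, so the usual composition theorems do not apply directly. We isolate one vector by the adversary method, and bound the remaining problem by a polynomial argument on the sphere.

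**Notation.** Matrices are real, and $\|\cdot\|$ is the spectral or Euclidean norm. We write $A_{IJ}$ for a submatrix, with $*$ standing for all indices, and $e_i$ for a standard basis vector. The state $|x\rangle$ is $x/\|x\|$, and $\mathcal D_x$ is the distribution $x_i^2/\|x\|^2$. The vector $u$ is the unit vector with equal positive entries. A tilde hides factors polylogarithmic in $\tau/\epsilon$. Lower bounds are stated for sufficiently large $\tau$.

## 2 Randomized coordinate descent

We rescale $A$ by a known upper bound on $\|A^{-1}\|$.

**Definition 1.** For $1\le s\le\tau$, let $\mathcal P(s,\tau)$ be the set of symmetric matrices $A$ with at most $s$ nonzero entries per row, $A\succeq I$ and $\mathrm{Tr}(A)\le\tau$. The dimension $n$ of such a matrix is at most $\tau$.

Put $q_i=A_{ii}/\mathrm{Tr}(A)$. One step of coordinate descent draws $i$ with probability $q_i$ and sets
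$$x\leftarrow x+\frac{b_i-A_{i*}x}{A_{ii}}\,e_i .$$
The expected squared error in the $A$-norm shrinks by a factor $1-1/\tau$ per step [20], which gives the running time $\widetilde O(s\tau)$.

Far fewer than $\tau$ rows already say a great deal about $A$. The next lemma is a standard type of Nyström bound (compare [1]), and we include its short proof.

**Lemma 2.** Let $A\in\mathcal P(s,\tau)$, $1\le\lambda\le\tau$ and $m=\lceil16(\tau/\lambda)\log(2\tau/\epsilon)\rceil$. Let $T$ be the set of indices seen in $m$ independent samples from $(q_i)$, and put
$$N=A_{*T}A_{TT}^{-1}A_{T*},\qquad S=A-N .$$
Then $0\preceq S\preceq A$, and $\|S\|\le\lambda$ with probability at least $1-\epsilon/2$.

*Proof.* Let $g_i=A^{1/2}e_i$, and let $P$ project onto the orthogonal complement of $\{g_i:i\in T\}$. Then $S=A^{1/2}PA^{1/2}$. This gives the first claim and shows that $\|S\|=\|PAP\|$.

For a sampled index $i$, the matrix
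$$(A+\lambda I)^{-1/2}\big(g_ig_i^\top/q_i+\lambda I\big)(A+\lambda I)^{-1/2}$$
is positive semidefinite, has mean $I$, and has norm at most $2\tau/\lambda$. Let $\hat A$ be the average of the $m$ sampled matrices $g_ig_i^\top/q_i$. By the matrix Chernoff bound [26], $\hat A+\lambda I\succeq(A+\lambda I)/2$ except with probability $ne^{-m\lambda/(16\tau)}\le\epsilon/2$. Since $P\hat AP=0$, this implies $PAP\preceq\lambda I$. ∎

## 3 Preliminaries of quantum query algorithms

Our oracles are the coherent versions of the operations used by coordinate descent.

**Definition 3 (Sparse and diagonal access).** A query is one use of any of the following unitaries, their inverses, or their controlled versions.

1. Value: $|i,j,z\rangle\mapsto|i,j,z\oplus A_{ij}\rangle$, for a fixed finite encoding of the entries.
2. Location: $|i,l\rangle\mapsto|i,\pi_i(l)\rangle$, where $\pi_i$ is a permutation whose first $\min\{s,n\}$ values cover the support of row $i$.
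3. Diagonal: a unitary mapping $|0\rangle$ to $\sum_i\sqrt{q_i}\,|i\rangle$.

The algorithm knows $n,s,\tau,\mathrm{Tr}(A)$ and $b\neq0$. We write $Q(s,\tau)$ for the least number of queries that suffices to prepare $|A^{-1}b\rangle$ within trace distance $1/10$, for every $A\in\mathcal P(s,\tau)$ and every $b$.

A block-encoding of $M$ with normalization $a$ is a unitary containing $M/a$ as a block. We use the standard rules of [15]. Normalizations add under sums and multiply under products. An $s$-sparse matrix with entries bounded by $\lambda$ can be encoded with normalization $s\lambda$, and a matrix stored in QRAM with normalization equal to its Frobenius norm. A known matrix can be encoded without queries, with normalization equal to its norm.

**Lemma 4 ([6, 8]).** Suppose we have a block-encoding of $M$ with normalization $a$, a bound $\|M^{-1}\|\le\mu$, and a unitary preparing $|c\rangle$. Then $|M^{-1}c\rangle$ can be prepared within trace distance $\epsilon$ using these unitaries $a\mu\,\mathrm{polylog}(a\mu/\epsilon)$ times. The overhead in gates is polylogarithmic if the unitaries act on polylogarithmically many qubits.

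For the lower bounds, let $f:X\to\{0,1\}$, where $X$ is a set of strings over a finite alphabet. Let $\Delta_e$ be the $0/1$ matrix marking the pairs of strings that differ at position $e$. The adversary bound $\mathrm{Adv}(f)$ is the largest norm of a real symmetric matrix $\Gamma$ that vanishes whenever $f(x)=f(y)$ and satisfies $\|\Gamma\circ\Delta_e\|\le1$ for all $e$.

The *weight* of an algorithm on a set of positions is the squared norm of the part of its state that queries those positions, summed over all queries.

**Lemma 5.** (a) The quantum query complexity of $f$ with error $1/100$ is $\Theta(\mathrm{Adv}(f))$ [17, 19].

(b) Suppose an algorithm computes $f$ with error $1/100$, and on every input in $X$ it has weight at most $w$ on the positions that are not constant on $X$. Then $\mathrm{Adv}(f)\le3w$.

Part (b) is also known; see [2]. We recall the argument.

*Proof of (b).* Take a feasible $\Gamma$ and a unit eigenvector $a$ whose eigenvalue has modulus $\|\Gamma\|$. Let $\psi^x$ be the state on input $x$, and put $\Phi=\sum_{x,y}\Gamma_{xy}a_xa_y\langle\psi^x|\psi^y\rangle$. Initially $|\Phi|=\|\Gamma\|$, and at the end $|\Phi|\le\|\Gamma\|/4$ [17].

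Let $\psi^x_e$ be the component that queries $e$. A query changes $\langle\psi_e^x|\psi_e^y\rangle$ only if $x_e\ne y_e$. Both before and after the query, these terms contribute at most $\|\Gamma\circ\Delta_e\|\sum_xa_x^2\|\psi_e^x\|^2$ in modulus. Summing over positions and queries gives $\frac34\|\Gamma\|\le2w$. ∎

## 4 The algorithm for solving positive definite linear systems

### 4.1 Solving with few queries

We first solve a system of which a part is known. The enlarged system in the proof follows [4], with general weights and with a preconditioner added.

**Proposition 6.** Let $A\succeq I$ and $\alpha\ge1$. Suppose we know matrices $K$ and $N\succeq0$ with $\|A-N\|\le\alpha$ and $\|K-N\|\le\alpha$. Suppose also that
$$A-K=\alpha V_1^\top FV_2,\qquad\|FV_1\|\le1,\quad\|FV_2\|\le1,\quad\|F\|\le\alpha. \tag{1}$$
Here $V_1,V_2$ are isometries that can be applied with $O(1)$ queries, and $F$ is a diagonal matrix whose entries can each be computed with $O(1)$ queries. Then $|A^{-1}b\rangle$ can be prepared within trace distance $\epsilon$ using $\alpha\,\mathrm{polylog}(\alpha/\epsilon)$ queries.

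*Proof.* Put $B=N+\alpha I$ and $C=(I+F^2)^{-1/2}$, and consider
$$M=\begin{pmatrix}B^{-1}K&\alpha B^{-1}V_1^\top\\-CFV_2&C\end{pmatrix}.$$
The matrices $B^{-1}K$ and $\alpha B^{-1}$ are known and have norms at most $2$ and $1$. The diagonal contractions $C$ and $CF$ are encoded by computing an entry of $F$, rotating a qubit and uncomputing. So $M$ has a block-encoding with constant normalization that uses $O(1)$ queries.

Suppose $M(x,y)=(f,g)$. Solving the second equation for $y$ and substituting into the first gives
$$y=FV_2x+C^{-1}g,\qquad Ax=Bf-\alpha V_1^\top C^{-1}g. \tag{2}$$
We have
$$\|A^{-1}B\|=\|I+A^{-1}(N-A+\alpha I)\|\le3\alpha .$$
By (1), we also have $\|C^{-1}V_1\|\le\sqrt2$ and $\|C^{-1}\|\le2\alpha$. Hence $\|x\|\le5\alpha\|(f,g)\|$ and $\|y\|\le7\alpha\|(f,g)\|$. So $M$ is invertible and $\|M^{-1}\|\le9\alpha$.

Apply Lemma 4 with the known right-hand side $(B^{-1}b,0)$. By (2), the solution is $(x,FV_2x)$ with $x=A^{-1}b$. Its first block carries at least half of the squared norm. We measure the block index, and repeat up to $O(\log(1/\epsilon))$ times until the first block is found. ∎

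**Theorem 7.** For $A\in\mathcal P(s,\tau)$, the state $|A^{-1}b\rangle$ can be prepared within trace distance $\epsilon$ using
$$\widetilde O\big(\min\{s^{3/4}\tau^{1/2},\ s^{1/3}\tau^{2/3}\}\big)$$
queries.

*Proof.* We may assume $s\le n$. Draw the samples of Lemma 2 and read the sampled rows. This takes $\widetilde O(s\tau/\lambda)$ queries and determines $N$. At the price of an error $\epsilon/2$, assume $\|S\|\le\lambda$. We give two factorizations of the form (1).

*Using the sparsity.* Choose any symmetric $s$-sparse matrix $K$ with $0\preceq K-N\preceq\lambda I$. One exists, since $A$ qualifies, and choosing it needs no queries. Then $E=A-K=S-(K-N)$ satisfies $\|E\|\le\lambda$. Put $\alpha=\sqrt{2s}\,\lambda$.

Let $L_1(i)=\{\pi_i(1),\dots,\pi_i(s)\}$, and let $L_2(i)$ be a set of $s$ indices covering the support of row $i$ of $K$. Define
$$V_1e_i=\frac1{\sqrt{2s}}\sum_{c=1}^2\sum_{j\in L_c(i)}|c,i,j\rangle,\qquad V_2e_j=\frac1{\sqrt{2s}}\sum_{c=1}^2\sum_{i\in L_c(j)}|c,i,j\rangle .$$
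Let $F$ have the entry $2sE_{ij}/\alpha$ at $(1,i,j)$ if $A_{ij}\ne0$, and at $(2,i,j)$ if $A_{ij}=0$. Its other entries are zero.

A nonzero entry at $(c,i,j)$ has $j\in L_c(i)$ and $i\in L_c(j)$, so $\alpha V_1^\top FV_2=E$. The columns of $FV_2$ have disjoint supports and squared norms $2s\|E_{*j}\|^2/\alpha^2\le1$. The same holds for $FV_1$. Finally, $\|F\|\le\sqrt{2s}\le\alpha$. By Proposition 6, the total cost is
$$\widetilde O(s\tau/\lambda+\sqrt s\,\lambda).$$
Taking $\lambda=s^{1/4}\tau^{1/2}$ gives the first bound.

*Using the diagonal.* Take $K=N$ and $\alpha=\sqrt{\lambda\tau}\ge\lambda$. Define
$$V_1e_i=\sum_j\sqrt{q_j}\,|i,j\rangle,\qquad V_2e_j=\sum_i\sqrt{q_i}\,|i,j\rangle,\qquad F_{(i,j)}=\frac{S_{ij}}{\alpha\sqrt{q_iq_j}} .$$
Then $\alpha V_1^\top FV_2=S$. The columns of $FV_2$ again have disjoint supports. Since $S^2\preceq\lambda S\preceq\lambda A$,
$$\|FV_2e_j\|^2=\frac{(S^2)_{jj}}{\alpha^2q_j}\le\frac{\lambda A_{jj}}{\alpha^2q_j}\le1,$$
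and likewise for $V_1$. From $|S_{ij}|\le\sqrt{A_{ii}A_{jj}}$ we get $\|F\|\le\tau/\alpha\le\alpha$. The total cost is now
$$\widetilde O(s\tau/\lambda+\sqrt{\lambda\tau}).$$
Taking $\lambda=s^{2/3}\tau^{1/3}$ gives the second bound. ∎

**Remark 8.** It is enough that $b$ be stored in the QRAM tree of [18], even if accesses to this tree are counted. Let $W$ be the union of the supports of the sampled rows, so $|W|\le sm$. The matrix $N$ vanishes outside $W\times W$, so $\alpha B^{-1}b$ agrees with $b$ outside $W$. After $|W|$ updates of the tree, each preparation of $|B^{-1}b\rangle$ costs $\widetilde O(1)$.

### 4.2 Solving in sublinear time

The algorithm above uses few queries, but we have not bounded its other operations. For small $s$, a simpler version also beats coordinate descent in time. Here queries and arithmetic operations have unit cost, the algorithm may store classical data in QRAM, and $b$ is stored as in Remark 8.

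**Theorem 9.** In this model, for $A\in\mathcal P(s,\tau)$, the state $|A^{-1}b\rangle$ can be prepared within trace distance $\epsilon$ in time $\widetilde O((s^2\tau)^{0.83})$.

*Proof.* Put $d=(s^2\tau)^{0.345}$ and $\lambda=s\tau/d$, which lies in $[1,\tau]$. Sample $T$ as in Lemma 2 and read its rows. Their joint support $W$ has size $\widetilde O(d)$. Except with probability $ne^{-m\lambda/\tau}\le\epsilon/2$, the set $T$ contains every $i$ with $A_{ii}>\lambda$.

Let $E$ be $A$ with the rows and columns in $T$ set to zero. By positivity its entries are bounded by $\lambda$. So it has a block-encoding with normalization $\beta=s\lambda$ that takes time $\widetilde O(1)$.

The matrix $B=A-E+2\beta I$ is known, satisfies $B\succeq\beta I$, and agrees with $2\beta I$ outside $W\times W$. We invert its $W\times W$ block in time $\widetilde O(d^{2.38})$ by fast matrix multiplication [7], and store the result. This block of $\beta B^{-1}$ has Frobenius norm at most $\sqrt{|W|}$. Hence
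$$B^{-1}A=I+B^{-1}(E-2\beta I)$$
has a block-encoding with normalization $\widetilde O(\sqrt d)$ that takes time $\widetilde O(1)$. Its inverse $I+A^{-1}(2\beta I-E)$ has norm at most $1+3\beta$.

We prepare $|B^{-1}b\rangle$ as in Remark 8 and apply Lemma 4. The total time is $\widetilde O(d^{2.38}+s^2\tau/\sqrt d)$, and both terms are at most $(s^2\tau)^{0.83}$. ∎

## 5 Lower bounds for solving positive definite linear systems

Both lower bounds use the solver only to test the norm of a solution.

**Lemma 10.** Let $\mathcal F_0,\mathcal F_1\subseteq\mathcal P(s,\tau-1)$ consist of matrices with a common diagonal and a common location oracle. Suppose there are a vector $b$ and a number $\beta>0$ with $\|A^{-1}b\|\le\beta$ on $\mathcal F_0$ and $\|A^{-1}b\|\ge2\beta$ on $\mathcal F_1$. Then $O(Q(s,\tau))$ value queries distinguish the two families with error $1/100$.

*Proof.* Solve the system with matrix $A\oplus(1)$ and right-hand side $(b,\sqrt2\beta)$, and measure. For the exact solution, the last index has probability at least $2/3$ on $\mathcal F_0$ and at most $1/3$ on $\mathcal F_1$. An error of $1/10$ leaves a constant gap, so $O(1)$ repetitions suffice. Only the value oracle depends on the input. ∎

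### 5.1 Sparse linear systems

**Theorem 11.** If $10\le s\le\tau^{2/5}$, then $Q(s,\tau)=\Omega(s^{3/4}\tau^{1/2})$. The bound remains true if $A$ is also stored in QRAM.

*Proof.* *The inputs.* By Friedman's theorem [14], for every $L\ge L_0$ there is a simple $4$-regular graph on $L$ vertices whose normalized adjacency matrix $G$ has second eigenvalue at most $0.9$. Let $k\ge2$ and $n=kL$.

Consider symmetric $k\times k$ matrices with zero diagonal and entries $\pm1$ elsewhere. Call one *good* if its norm is at most $C_0\sqrt k$. For a suitable constant $C_0$, at least 99% of them are good [27, Section 4.4]. Put $\gamma=\lceil10^4C_0\sqrt k\rceil$, and let $J$ be the $k\times k$ all-ones matrix. Let $X$ be the set of matrices
$$H=\gamma\,G\otimes J/k+\mathrm{diag}(R_1,\dots,R_L),\qquad R_1,\dots,R_L\text{ good}.$$
Each is specified by $\nu=L\binom k2$ signs.

The first summand has top eigenpair $(\gamma,u)$ and spectral gap at least $\gamma/10$. The second has norm at most $10^{-4}\gamma$. Let $\Lambda(H)$ be the top eigenvalue of $H$. By the Davis–Kahan theorem, the corresponding unit eigenvector $x$ can be chosen with $\|x-u\|\le1/100$. Call an index $a$ *typical* for $H$ if $1/2\le\sqrt n\,x_a\le2$. At most $4\cdot10^{-4}n$ indices are not typical.

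*The effect of one sign.* Choose $H\in X$ and a sign position $\{a,a'\}$ uniformly, and flip that sign. The result leaves $X$ with probability at most $1/99$. One of $a,a'$ is not typical for $H$ with probability at most $8\cdot10^{-4}$. Since flipping is an involution, the same bound holds for the event that the result lies in $X$ and one of $a,a'$ is not typical for it.

So there are at least $\nu|X|/4$ pairs $H,H'\in X$ with
$$H'=H+2(e_ae_{a'}^\top+e_{a'}e_a^\top)$$
and with $a,a'$ typical for both. Call these pairs *edges*. Testing each matrix on the top eigenvector of the other gives
$$\frac1n\le4x_ax_{a'}\le\Lambda(H')-\Lambda(H)\le4x'_ax'_{a'}\le\frac{16}n. \tag{3}$$

*Choosing a threshold.* Let $X_j=\{H\in X:\lfloor4n\Lambda(H)\rfloor=j\}$. By (3), each edge joins some $X_j$ to some $X_{j+h}$ with $4\le h\le64$. The sum of $|X_j|+|X_{j+h}|$ over all such $(j,h)$ is $122|X|$. Hence some pair of nonempty classes is joined by at least $\nu(|X_j|+|X_{j+h}|)/488$ edges.

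Let $\Gamma$ be the adjacency matrix of the edges between these two classes. Testing it on the uniform vector gives $\|\Gamma\|\ge\nu/244$. Each $\Gamma\circ\Delta_e$ is the adjacency matrix of a matching, and so has norm at most $1$. By Lemma 5(a), distinguishing $X_j$ from $X_{j+h}$ takes $\Omega(\nu)$ queries.

*The linear system.* Put $A=(j+h+2)I-4nH$. If $H\in X_{j+h}$, the least eigenvalue of $A$ lies in $(1,2]$, so $\|A^{-1}u\|\ge\langle x,u\rangle/2>2/5$. If $H\in X_j$, the least eigenvalue exceeds $5$, so $\|A^{-1}u\|<1/5$.

All these matrices have the same diagonal and the same support. They are $5k$-sparse and have trace $O(n^2\gamma)=O(L^2k^{5/2})$. Take $k=\max\{2,\lfloor cs\rfloor\}$ and $L=\lfloor c'\tau^{1/2}k^{-5/4}\rfloor$. A small constant $c'$ makes the trace at most $\tau-1$. Since $s\le\tau^{2/5}$, a small constant $c$ then ensures $L\ge L_0$ and $5k\le s$. Lemma 10 gives
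$$Q(s,\tau)=\Omega(Lk^2)=\Omega(s^{3/4}\tau^{1/2}).$$

Finally, $G$ has zero diagonal, so every $|A_{ij}|$ is independent of the input. All norms and partial sums in the QRAM data structure are therefore fixed, and each access to it can be simulated with $O(1)$ value queries. ∎

### 5.2 Denser linear systems

At $s=\tau^{2/5}$ the matrices above already have a constant fraction of nonzero entries. To go further, we let a large low-rank part of the matrix depend on the input. We need two lemmas, which are proved in Appendices A and B.

Let $k$ be large, $\delta=1/(100k)$ and $r=\lfloor ck/\log k\rfloor$, where $c$ is a sufficiently small absolute constant. Call a list of vectors in $\mathbb R^k$ *incoherent* if the projection of $u$ onto the span of any $r$ or fewer of them has norm at most $1/2$.

**Lemma 12.** Let $a_1,\dots,a_\nu$ be incoherent, with $\nu\le k^2$. Associate with each unit vector $v\in\mathbb R^k$ a string whose $e$-th symbol is a measurable function of $\langle a_e,v\rangle$. Let $v$ be uniform on the unit sphere subject to $\langle u,v\rangle=t$. For any quantum algorithm making at most $r/2$ queries to the string, the acceptance probabilities at $t=\delta$ and $t=-\delta$ differ by less than $1/4$.

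**Lemma 13.** Let $k\le m\le k^{3/2}$. Let the columns $y_1,\dots,y_m$ of $Y$ be independent and uniform on the sphere of radius $\sqrt{1-\delta^2}$ in $u^\perp\subset\mathbb R^k$. With probability $1-o(1)$, we have $\|Y\|\le3\sqrt{m/k}$ and the list $e_1,\dots,e_k,y_1,\dots,y_m$ is incoherent.

**Theorem 14.** If $\tau^{2/5}\le s\le\tau^{1/2}$, then $Q(s,\tau)=\Omega(s^{1/3}\tau^{2/3}/\log\tau)$. Consequently $Q(s,\tau)=\Omega(\tau^{5/6}/\log\tau)$ for all $s\ge\sqrt\tau$.

*Proof.* *The inputs.* Put $D=k^{3/2}$, and let $m$ be odd with $k\le m\le D$. An input consists of unit vectors
$$v_j=y_j+\sigma_j\delta u\in\mathbb R^k,\qquad y_j\perp u,\quad\sigma_j=\pm1\qquad(j=1,\dots,m),$$
with $\sum_j\sigma_j=\pm1$. Call it *admissible* if $\|Y\|\le3\sqrt{m/k}$. Define
$$z_j=\frac D{\sqrt m}+\frac{\sigma_j\sqrt m}{100},\qquad p=D+\frac{m^2}{10^4D}+0.024,\qquad\Pi=I-uu^\top,$$
and
$$A_0=\begin{pmatrix}(Dm/k)\,\Pi+p\,uu^\top&k\sqrt m\,Y+uz^\top\\k\sqrt m\,Y^\top+zu^\top&D(I+Y^\top Y)\end{pmatrix}.$$
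The diagonal of $A_0$ does not depend on the input. The entries that depend on $v_j$ lie in row and column $k+j$, and they equal
$$k\sqrt m\,\langle e_i,v_j\rangle+\frac D{\sqrt{mk}}\quad(i\le k),\qquad D\langle y_{j'},v_j\rangle\quad(j'\ne j). \tag{4}$$

*The solution.* For $(\xi,w)\in\mathbb R^k\times\mathbb R^m$, put
$$\eta=\langle u,\xi\rangle,\qquad f_1=\sqrt{m/k}\,\Pi\xi+Yw,\qquad f_2=w+\eta z/D .$$
Expanding shows that the quadratic form of $A_0$ is
$$D\|f_1\|^2+D\|f_2\|^2+g\eta^2,\qquad g=p-\frac{\|z\|^2}D=0.024-0.02\sum_j\sigma_j. \tag{5}$$
Thus $g$ is $0.004$ or $0.044$. Since $m\le D$, we have $\|z\|\le1.01D$. For an admissible input, it follows that
$$\|w\|\le\|f_2\|+1.01|\eta|,\qquad\|\Pi\xi\|\le\|f_1\|+3\|w\| .$$
So (5) gives $A_0\succeq c_1I$ for an absolute constant $c_1>0$.

Let $b=(u,0)$. The solution minimizes half of the form (5) minus $\eta$. It therefore has $f_1=0$, $f_2=0$ and $\eta=1/g$, that is,
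$$A_0^{-1}b=\frac1g\Big(u+\sqrt{k/m}\;Yz/D,\ -z/D\Big).$$
Its norm lies between $1/g$ and $3.4/g$. So it is at least $250$ if $\sum_j\sigma_j=1$, and at most $80$ otherwise.

Let $A$ be $2A_0/c_1$, with entries rounded to a fixed grid fine enough that the error has norm at most $1/100$. For admissible inputs $A\succeq I$, and rounding changes the norm of the solution by at most one percent. Also $\mathrm{Tr}(A)\le C_1mk^{3/2}$ for an absolute constant $C_1$. Suppose that
$$k+m+1\le s,\qquad C_1mk^{3/2}\le\tau-1. \tag{6}$$
Use the identity as the location oracle. Lemma 10 gives an algorithm with $q=O(Q(s,\tau))$ value queries that finds $\sum_j\sigma_j$ on all admissible inputs, with error $1/100$.

*Isolating one vector.* Let $\mathrm{wt}_j(A)$ be the weight of this algorithm on row and column $k+j$. Every entry is counted for at most two values of $j$, so $\sum_j\mathrm{wt}_j(A)\le2q$.

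Fix a sign $\sigma$ and draw an input as follows. Choose $j$ uniformly, choose the other $m-1$ signs uniformly subject to summing to zero, and set $\sigma_j=\sigma$. Draw $Y$ as in Lemma 13. Given the input, $j$ is uniform among the $(m+1)/2$ indices of sign $\sigma$. Hence $\mathbb E\,\mathrm{wt}_j(A)\le4q/m$.

Call the outcome *light* if the input is admissible and $\mathrm{wt}_j(A)\le400q/m$. By Markov's inequality and Lemma 13, it fails to be light with probability at most $0.01+o(1)$.

The joint law of $j$ and $(v_{j'})_{j'\ne j}$ is the same for both values of $\sigma$. By Markov's inequality and Lemma 13 again, we can fix these data so that both of the following hold:

- the list consisting of $e_1,\dots,e_k$ and the $y_{j'}$ with $j'\ne j$ is incoherent;
- for each $\sigma$, the outcome is light with probability at least $0.95$ over the choice of $v_j$.

Only the rounded entries (4) now vary. Let $f$ be the partial function that maps these entries to $\sigma$ on light outcomes. It is well defined, because the entries determine $A$ and $\|A^{-1}b\|$ determines $\sigma$. By Lemma 5(b), $\mathrm{Adv}(f)=O(q/m)$.

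By Lemma 5(a), some algorithm computes $f$ with error $1/100$ using $O(q/m)$ queries. On a random $v_j$ of either sign, it returns $\sigma$ with probability at least $0.94$. But by (4), each symbol it queries is a function of one inner product of $v_j$ with a vector in the incoherent list. Lemma 12 shows that it makes more than $r/2$ queries. Therefore
$$q=\Omega(mk/\log k).$$

*The parameters.* Put $\tau'=(\tau-1)/C_1$. Let $m$ be the largest odd integer not exceeding $\min\{s/3,\sqrt{\tau'}/2\}$, and let $k=\min\{m,\lfloor(\tau'/m)^{2/3}\rfloor\}$. Then $k\le m\le k^{3/2}$, and (6) holds. In the stated range of $s$ we have $m=\Theta(s)$ and $mk=\Theta(s^{1/3}\tau^{2/3})$. The instances for $s=\lfloor\sqrt\tau\rfloor$ are also valid for every larger $s$. ∎

## 6 Discussion

Coordinate descent returns the whole solution vector, while a quantum solver returns only a state. For a fair comparison, we should ask the classical algorithm for no more than one sample. This does not make the problem easier in the worst case. Chakrabarti, Herman, Kim and Ozgul [5] proved this for dense matrices, and Appendix C adapts their argument to every sparsity.

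**Proposition 15.** Let $10\le s\le\tau$. A classical algorithm that samples from $\mathcal D_{A^{-1}b}$ within total variation distance $1/10$, for all $A\in\mathcal P(s,\tau)$ and all $b$, makes $\widetilde\Omega(s\tau)$ queries. This holds even if it also has the sampling and query access $SQ(A)$ of [24].

So coordinate descent is an optimal classical algorithm in these parameters, up to logarithmic factors. Ignoring such factors, the worst-case query complexities are as follows.

| Sparsity | Classical | Quantum | Ratio of exponents |
|---|---|---|---|
| $10\le s=\widetilde O(1)$ | $\tau$ | $\tau^{1/2}$ | $2$ |
| $s=\tau^{2/5}$ | $\tau^{7/5}$ | $\tau^{4/5}$ | $7/4$ |
| $s=\tau^{1/2}$ | $\tau^{3/2}$ | $\tau^{5/6}$ | $9/5$ |
| $s=\tau$ | $\tau^2$ | between $\tau^{5/6}$ and $\tau$ | between $2$ and $12/5$ |

These ratios compare the worst cases over a whole class. Individual families can show larger gaps, such as the quartic one in [5].

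## 7 Outlook

We have found the quantum query complexity of SPD linear systems in the parameters of coordinate descent, for sparsity up to $\sqrt\tau$. The main remaining question is the exponent for fully dense matrices, which lies in $[5/6,1]$. Reading whole rows is too expensive there, so a better algorithm would have to use the Nyström approximation without learning it.

Two further questions concern the model. Theorem 14 is proved for sparse and diagonal access, and we do not know whether it survives when exact row norms are also supplied. For polylogarithmic sparsity, we do not know whether the running time $\widetilde O(\tau^{0.83})$ can be brought down to the query complexity $\widetilde\Theta(\sqrt\tau)$.

## Appendix A. Estimation of the acceptance probability

We prove Lemma 12. The last step uses Bernstein's inequality, as in lower bounds for approximate counting [21].

Before each query, insert the projectors onto the $\nu$ possible query positions. The final state becomes a sum of at most $\nu^{r/2}$ vectors of norm at most $1$. So the acceptance probability $P(v)$ is a sum of at most $\nu^r\le e^{2ck}$ real functions $\varphi(v)$. Each is bounded by $1$ and depends on at most $r$ of the inner products $\langle a_e,v\rangle$.

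Fix one such $\varphi$, and let $\mathcal E$ be the span of the corresponding vectors $a_e$. If necessary, enlarge $\mathcal E$ by one direction orthogonal to both $\mathcal E$ and $u$, so that $d=\dim\mathcal E$ makes $k-d$ odd. Write $u=u_1+u_2$ with $u_1\in\mathcal E$ and $u_2\perp\mathcal E$. By incoherence, $\|u_1\|\le1/2$. The function $\varphi$ depends only on the projection $w$ of $v$ onto $\mathcal E$.

For $v$ uniform on the whole unit sphere, the density of $t=\langle u,v\rangle$ is proportional to $\rho(t)=(1-t^2)^{(k-3)/2}$. The joint density of $(w,t)$ is proportional to
$$\left(1-\|w\|^2-\frac{(t-\langle u_1,w\rangle)^2}{\|u_2\|^2}\right)_+^{(k-d-3)/2}.$$
If $|t|\le1/4$ and $\|w\|\le1/2$, the bracket is at least $1-\frac14-\frac13>0$. The exponent is an integer. Hence
$$\rho(t)\,\mathbb E\big[\varphi\cdot\mathbf 1_{\|w\|\le1/2}\ \big|\ t\big]$$
is a polynomial in $t$ of degree at most $k$ on $[-1/4,1/4]$.

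Given $t$, we have $v=tu+\sqrt{1-t^2}\,\hat y$, with $\hat y$ uniform on the unit sphere of $u^\perp$. For $|t|\le1/4$, the event $\|w\|>1/2$ forces the projection of $\hat y$ onto $\mathcal E$ to have norm above $3/8$. The expected norm of this projection is at most $\sqrt{d/(k-1)}\le1/8$. By concentration on the sphere [27, Section 5.1], the event has probability at most $2e^{-c_2k}$, for an absolute constant $c_2>0$.

Take $c<c_2/2$ and sum over all $\varphi$. On $[-1/4,1/4]$, the function $h(t)=\rho(t)\,\mathbb E[P\mid t]$ is then within $0.01$ of a polynomial of degree at most $k$. Since $0\le h\le1$, this polynomial is bounded by $1.01$ there. By Bernstein's inequality, its derivative on $[-\delta,\delta]$ has modulus at most $1.01k/\sqrt{1/16-\delta^2}\le5k$. Thus
$$|h(\delta)-h(-\delta)|\le10k\delta+0.02=0.12 .$$
Dividing by $\rho(\delta)=\rho(-\delta)\ge0.99$ proves the lemma. ∎

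## Appendix B. Estimation of the singular values

We prove Lemma 13. For $a\ge a'$, all singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt{a'}+\theta$ of $\sqrt a$, except with probability $2e^{-\theta^2/2}$ [10]. We take $\theta=\sqrt k/10$.

Let $Z$ have $m$ independent standard Gaussian columns in $u^\perp$, and obtain $Y$ by rescaling each column. Consider sets $I$ of rows and $J$ of columns, each of size $r$. The columns of $Z_{IJ}$ are independent Gaussians whose covariance is at most the identity. There are at most $(km)^r\le e^{2.5ck}$ pairs $(I,J)$. For $c<1/1000$, a union bound shows that with probability $1-o(1)$,
$$\|Z\|\le2.1\sqrt m,\qquad\sigma_{\min}(Z_{*J})\ge0.8\sqrt k,\qquad\|Z_{IJ}\|\le0.2\sqrt k$$
for all $I$ and $J$. In particular, every column has norm at least $0.8\sqrt k$, so $\|Y\|\le3\sqrt{m/k}$.

Now take $w=a+\zeta$, where $a$ is supported on $I$ and $\zeta$ lies in the span of the $y_j$ with $j\in J$. The bounds above give $\|\zeta_I\|\le\|\zeta\|/4$. Hence $\|\zeta_I\|\le\|\zeta_{I^c}\|=\|w_{I^c}\|$, and so $\|a\|\le\|w_I\|+\|\zeta_I\|\le2\|w\|$. Since $\zeta\perp u$,
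$$|\langle u,w\rangle|=|\langle u,a\rangle|\le2\sqrt{r/k}\,\|w\|\le\|w\|/2 .$$
This proves incoherence. ∎

## Appendix C. Estimation of the classical query complexity

We prove Proposition 15. The Fourier transform of row sums and the sine test are taken from [5]. We only embed them in a sparse SPD system, using a standard history-state construction.

Let $n=4^\ell$, and let $k\le n$ be a power of two. Let $R$ be an $n\times n$ block diagonal matrix whose $k\times k$ blocks have independent entries $\pm1/\sqrt k$. With probability $1-o(1)$ we have $\|R\|=O(\sqrt\ell)$ [27, Section 4.4]. Write the normalized Walsh–Hadamard matrix as $H=U_\ell\cdots U_1$, with each $U_t$ orthogonal and $4$-sparse. Put $U_t=I$ for $\ell<t\le\ell^3$, and $\theta=1/\ell$.

Consider the quadratic form
$$\|w\|^2+\|x_0\|^2-2\theta\,x_0^\top Rw+\sum_{t=1}^{\ell^3}\|x_t-U_tx_{t-1}\|^2 .$$
Its matrix is $(k+9)$-sparse. Since $\theta\|R\|=o(1)$, telescoping shows that its least eigenvalue is at least $1/\mathrm{poly}(\ell)$. After a fixed rescaling, it lies in $\mathcal P(k+9,\,n\,\mathrm{poly}(\ell))$. The magnitudes of its entries are fixed, so any query reveals at most one sign of $R$.

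Let the right-hand side be $u$ in block $w$, $\theta e_1$ in block $x_0$, and zero elsewhere. The solution has $x_t=U_tx_{t-1}$ and
$$x_0=\theta(I-\theta^2RR^\top)^{-1}(e_1+Ru),\qquad w=u+\theta R^\top x_0 .$$
Put $y=H(e_1+Ru)$. Then $y_j=(1+Z_j)/\sqrt n$, where $Z_j$ is a sum of all $nk$ signs with coefficients $\pm(nk)^{-1/2}$. The entries of $Ru$ are independent and centered, with variance $1/n$ and fourth moment at most $3/n^2$. Hence $\mathbb E\big|\|y\|^2-2\big|=o(1)$.

With probability $1-o(1)$, the blocks $x_t$ with $t\ge\ell$ have total squared norm $\Theta(\ell)$, and the other blocks have total squared norm $O(1)$. So the position of an exact sample within its block has a law that is $o(1)$-close to $\mathcal D_y$. For $J\sim\mathcal D_y$, symmetry and the central limit theorem give
$$\mathbb E\sin Z_J=\tfrac12\mathbb E[(1+Z_1)^2\sin Z_1]+o(1)=\mathbb E[Z_1\sin Z_1]+o(1)=e^{-1/2}+o(1).$$
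A sampler with error $1/10$ therefore yields an index $J$ with $\mathbb E\sin Z_J>1/3$.

Suppose it reads at most $q$ signs, and let $\mu_j$ be their contribution to $Z_j$. Given what has been read, $Z_j-\mu_j$ is symmetric. So the conditional mean of $\sin Z_J$ is at most $|\mu_J|$. Each $\mu_j$ evolves as a martingale with increments bounded by $(nk)^{-1/2}$, and the sub-Gaussian maximal inequality gives
$$\mathbb E\max_j|\mu_j|\le\sqrt{\frac{2q\log(2n)}{nk}} .$$
Thus $q=\Omega(nk/\log n)$. Taking $n=\tau/\mathrm{polylog}(\tau)$ and $k=\Theta(\min\{s,n\})$, with $k+9\le s$, completes the proof. ∎

## References

[1] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS 2015.

[2] A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.

[3] D. W. Berry, A. Rawat, S. Simon and G. H. Low. Root-sparsity scaling for Hamiltonian simulation, differential equations and linear-system solvers. arXiv:2610.02939.

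[4] C. Bravo-Prieto, A. W. Harrow and R. Kothari. An optimal quantum linear systems algorithm. arXiv:2609.35660.

[5] S. Chakrabarti, D. Herman, J. L. Kim and G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.

[6] S. Chakraborty, A. Gilyén and S. Jeffery. The power of block-encoded matrix powers. ICALP 2019. arXiv:1804.01973.

[7] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9:251–280, 1990.

[8] P. C. S. Costa, D. An, Y. R. Sanders, Y. Su, R. Babbush and D. W. Berry. Optimal scaling quantum linear-systems solver via discrete adiabatic theorem. *PRX Quantum* 3:040303, 2022.

[9] A. M. Dalzell, J. Li and Y. Su. Faster quantum linear system solver beyond the condition number. arXiv:2607.07691.

[10] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

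[11] M. Dereziński, C. Musco and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. arXiv:2405.05865.

[12] Z. Dong and X. Fan. Tight quantum query bounds for sparse positive-definite linear systems. arXiv:2612.21106.

[13] Z. Frangella, J. A. Tropp and M. Udell. Randomized Nyström preconditioning. arXiv:2110.02820.

[14] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

[15] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.

[16] A. W. Harrow, A. Hassidim and S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.* 103:150502, 2009.

[17] P. Høyer, T. Lee and R. Špalek. Negative weights make adversaries stronger. STOC 2007.

[18] I. Kerenidis and A. Prakash. Quantum recommendation systems. ITCS 2017.

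[19] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek and M. Szegedy. Quantum query complexity of state conversion. FOCS 2011.

[20] D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35:641–654, 2010.

[21] A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. STOC 1999.

[22] D. Orsucci and V. Dunjko. On solving classes of positive-definite quantum linear systems with quadratically improved runtime in the condition number. arXiv:2101.11868.

[23] D. Patel. Optimal joint lower bound for sparse quantum linear system solvers. arXiv:2609.22445.

[24] C. Shao and A. Montanaro. Faster quantum-inspired algorithms for solving linear systems. arXiv:2103.10309.

[25] Y. Tong, D. An, N. Wiebe and L. Lin. Fast inversion, preconditioned quantum linear system solvers, fast Green's-function computation, and fast evaluation of matrix functions. *Phys. Rev. A* 104:032422, 2021.

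[26] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12:389–434, 2012.

[27] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
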